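\documentclass[final,9pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\ul}{\underline}
\newcommand{\PoM}{\mathrm{PoM}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{The Price of Memory in Distributed Energy-Efficient Power Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the cross-layer power control game of Varma, Lasaulce, Hayel and Elayoubi, a larger packet buffer improves its owner's energy-efficiency at any fixed powers, and it does not enter any other payoff. We ask whether it can still be harmful at the Nash equilibrium, and by how much. We determine the worst case exactly, over all interference networks. We assume non-adaptive traffic and a packet success function with decreasing elasticity, and we consider the links whose SINR is not forced below the classical energy-optimal target by the power limit. For Bernoulli arrivals of rate $q$, enlarging buffers of size $K$ is harmless if $q$ is at most a threshold, equal to $1/e$ under Rayleigh fading. Above the threshold, the worst-case growth factor of the energy per packet is $2(K+q)^2/[(K+1)(K+2q)]$, which is less than $2$. On every strongly connected interference pattern, suitable parameters make all links lose a factor arbitrarily close to $2$. For i.i.d.\ bursts with drop on arrival, we find the exact price of passing to unlimited buffers. Above the same threshold, its limit as $K\to\infty$ is $2$ for bursts of finite variance, and $[1-\Gamma(\alpha)^2/\Gamma(2\alpha-1)]^{-1}$ for regularly varying bursts of tail index $\alpha\in(1,2)$.
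\end{abstract}

\begin{IEEEkeywords}
Braess paradox, buffer sizing, cross-layer design, energy-efficiency, heavy tails, Nash equilibrium, power control.
\end{IEEEkeywords}

\section{Introduction}

Memory is cheap compared with spectrum and energy. A designer who wants a transmitter to deliver more bits per joule is therefore inclined to give it a large buffer, since fewer packets overflow and the circuits spend less time idle. In a dense network, however, each transmitter also tunes its own power, and a new buffer changes the power it prefers. This paper is about the resulting effect on the whole network.

The game-theoretic study of energy-efficiency (EE) goes back to \cite{goodman}, where each transmitter maximizes its goodput divided by its radiated power. In \cite{betz}, a constant operating cost is added to the radiated power. Queueing delay is brought into the game in \cite{meshkati} and \cite{zappone}. In \cite{varma12} for one link, and in \cite{varma} for interference networks, the metric accounts for both a constant cost and a finite buffer. This is the model studied here. In \cite{mhiri}, repeated play is used to improve on its equilibrium. The energy that buffering saves under a multiuser scheduler is quantified in \cite{butt}.

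It is known since \cite{braess} that an added resource can degrade an equilibrium. Wireless examples involve channel information \cite{hsu} and sensing \cite{letreust}. A simulation in \cite{varma} shows that, with adaptive traffic, taking the packet level into account can be worse than ignoring it. The closest quantitative work we know of is \cite{dinitz}. It determines, up to constant factors, how much power control or interference cancellation can reduce the equilibrium number of successful links. None of these works bounds the effect of the buffer size on an equilibrium, which is examined in \cite{varma} by simulation only. To our knowledge, it has not been asked whether a larger buffer can lower the equilibrium EE.

We call the worst-case growth factor of the equilibrium energy per packet the \emph{price of memory}. Under the elasticity assumption of Sec.~\ref{sec:model}, our contributions are the following.
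\begin{enumerate}
\item We reduce the worst case over all networks to an exact expression that involves a single queue (Theorem~\ref{th:exact}). The upper bound allows heterogeneous links, partial upgrades, power limits and packet loss constraints. Links that the power limit forces below the SINR target of \cite{goodman} must be excluded from the worst case, and they obey a weaker bound.
\item For the Bernoulli traffic of \cite{varma}, the worst price over all enlargements jumps from $1$ to an explicit number less than $2$ when the arrival rate crosses a threshold (Theorem~\ref{th:car}).
\item For arbitrary i.i.d.\ bursts with drop on arrival, the price of unlimited memory above the threshold is given by two moments of a renewal process. For large initial buffers it tends to $2$ if the variance is finite, and to a larger explicit constant for heavy tails (Theorem~\ref{th:bat}).
\item For Bernoulli traffic in any strongly connected network near its interference limit, with inactive constraints, all links can lose a factor close to $2$ together. In this regime, above the threshold, the unlimited buffer is the worst common size, and the best size obeys a square-root law near the threshold (Corollary~\ref{cor:all}).
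\end{enumerate}

Sec.~\ref{sec:model} describes the model. Sec.~\ref{sec:metric} defines the price of memory and states the queueing properties we need. Sec.~\ref{sec:eq} contains the equilibrium analysis, and Sec.~\ref{sec:num} gives numerical values. The queueing proofs are in the appendices.

\section{System model}\label{sec:model}

There are $N$ links. Transmitter $i$ chooses a power $p_i\in[0,P_{\max}]$ and also consumes a constant power $b_i>0$. Its signal-to-interference-plus-noise ratio (SINR) is
\begin{equation}
\gamma_i=\frac{p_i}{I_i},\qquad I_i=\nu_i+\sum_{j\ne i}G_{ij}p_j .
\end{equation}
The noise $\nu_i>0$ and the cross gains $G_{ij}\ge0$ are normalized by the direct gain of link $i$, and $G_{ii}=0$. As in \cite{varma}, the SINR depends on the chosen powers and not on the queue states. Each transmission succeeds independently with probability $f(\gamma_i)$, and failed packets are sent again.

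\emph{Standing assumption.} The function $f$ increases continuously from $f(0)=0$ to $f(\infty)=1$. On $(0,\infty)$ it is $C^2$ with $f'>0$, and its elasticity
\[
\xi(\gamma)=\gamma f'(\gamma)/f(\gamma)
\]
satisfies $\xi'<0$ and $\xi(0^+)>1$.

Since $f$ is bounded, $\xi(\infty)=0$. Hence there is a unique $\gamma^*$ with $\xi(\gamma^*)=1$. It minimizes $\gamma/f(\gamma)$ and is the SINR target of \cite{goodman}. We put
\[
q^*=f(\gamma^*),\qquad m^*=1/q^* .
\]
The assumption holds for $f=(1-e^{-\gamma})^M$ with $M\ge2$. It also holds for the Rayleigh fading function $f=e^{-c/\gamma}$, for which $q^*=1/e$ whatever $c$ is.

Consider one link with arrival rate $q\in(0,1)$ packets per slot and buffer size $K\ge1$. Let $m=1/f$ be the mean number of attempts per packet, and let
\begin{equation}\label{eq:omega}
\omega=\frac{q(1-f)}{(1-q)f}=\frac{q}{1-q}(m-1).
\end{equation}
The load is critical when $\omega=1$, that is, when $m=1/q$. Let $\Phi$ be the fraction of packets lost and $\tau=q(1-\Phi)$ the throughput. We use two traffic models.

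\emph{Constant arrival rate (CAR).} This is the model of \cite{varma}. Arrivals are Bernoulli, and a packet is lost if it finds the buffer full and the transmission in that slot fails. Then
\begin{equation}\label{eq:phi}
\Phi=\frac{(1-f)\,\omega^K}{1+\omega+\dots+\omega^K}.
\end{equation}

\emph{Batch arrivals (BAT).} The numbers $A_t$ of arrivals per slot are i.i.d.\ copies of an arbitrary nonnegative integer variable $A$ of mean $q$. Packets in excess of $K$ are dropped on arrival. The backlog obeys
\[
Y_{t+1}=\min\{K,\ (Y_t-S_t)^++A_{t+1}\},
\]
where the $S_t$ are independent Bernoulli$(f)$ variables. The throughput is $\tau=f\Pr(Y_t>0)$ in the stationary regime.

In both models we allow $K=\infty$, with the limiting throughput $\tau=\min(q,f)$.

\emph{Remark 1.} The two models order the events within a slot differently, so BAT with Bernoulli $A$ is close to CAR but not identical to it. The adaptive arrival model of \cite{varma} is not treated here.

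\section{The price of memory}\label{sec:metric}

\subsection{Construction}

Write $D_K(m)=1/\tau$ for the mean time between deliveries, as a function of $m>1$. If $R$ is the gross data rate, the EE metric of \cite{varma} equals $R/E_i$, where
\begin{equation}\label{eq:E}
E_i=b_iD_{K_i}(m_i)+p_im_i,\qquad m_i=1/f(\gamma_i),
\end{equation}
is the energy per delivered packet. The function $D_{K_i}$ also depends on the traffic of link $i$, which we leave implicit.

Transmitter $i$ minimizes $E_i$ subject to the quality of service (QoS) constraint $\Phi_i\le\epsilon_i$, where $\epsilon_i\in(0,1]$. It uses $P_{\max}$ if the constraint cannot be met. This is the best-response rule of \cite{varma}, and a Nash equilibrium (NE) is a fixed point of it.

An \emph{upgrade} replaces each $K_i$ by some $L_i\ge K_i$ and changes nothing else. Plain symbols refer to an NE before the upgrade, and symbols with a hat to an NE after it. Link $i$ is \emph{in range} if $\hat\gamma_i\ge\gamma^*$. We will see that every link with $\hat p_i<P_{\max}$ is in range.

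\begin{definition}
Fix $f$, a traffic law, and $K<L\le\infty$. The price of memory $\PoM(K,L)$ is the supremum of $\hat E_i/E_i$ over all networks whose links carry this traffic and are upgraded from $K$ to $L$, over their equilibria, and over their links $i$ in range.
\end{definition}

\subsection{Properties}

A transmitter's choice of power is governed by the slope
\[
w_K(m)=D_K'(m),
\]
which measures how much of an increase in service time is passed on to the time between deliveries. For the unlimited buffer, $D_\infty(m)=\max(m,1/q)$. Thus $w_\infty=0$ for $m<1/q$ and $w_\infty=1$ for $m>1/q$. At the kink, $w_\infty(1/q)$ stands for a number in $[0,1]$.

\begin{proposition}\label{prop:gen}
In both models, for finite $K$, the function $D_K$ is rational and convex on $(1,\infty)$, and $0<w_K\le1$. Moreover, $D_K$ is nonincreasing in $K$ and tends to $D_\infty$.
\end{proposition}

Two consequences will be used. By convexity, $w_K(m)\to w_\infty(m)$ for $m\neq1/q$. Since $mw_K\le m\le D_K$, the ratio $D_K(m)/m$ is nonincreasing in $m$.

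\begin{proposition}\label{prop:car}
For CAR and finite $K$, we have $w_K<1$ everywhere, $w_{K+1}(m)<w_K(m)$ for $m\le1/q$, and
\[
w_K(1/q)=\frac{(K+1)(K+2q)}{2(K+q)^2}.
\]
\end{proposition}

For BAT, define
\begin{equation}\label{eq:pgf}
T(z)=\sum_{k\ge0}\Pr(A>k)z^k,\quad
\phi(z)=\frac{1-q}{q}\,\frac{zT(z)}{1-T(z)} .
\end{equation}
Since $T(1)=q<1$, $\phi$ is the generating function of a positive integer random variable $X$. Let $X_1,X_2,\dots$ be i.i.d.\ copies of $X$, and let $Z_K=\max\{n\ge0:X_1+\dots+X_n\le K\}$.

\begin{proposition}\label{prop:bat}
For BAT and finite $K$,
\[
w_K(1/q)=1-\frac{\mathbb E[Z_K(Z_K-1)]}{2\,(\mathbb EZ_K)^2}.
\]
\end{proposition}

The three propositions are proved in App.~\ref{app:queue}.

\subsection{QoS constraint and best responses}

Fix the interference $I$ of a link and drop the index. Differentiating (\ref{eq:E}) gives
\begin{equation}\label{eq:der}
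\frac{p}{m}\,\frac{\partial E}{\partial p}=[1-\xi(\gamma)]\,p-b\,w_K(m)\,\xi(\gamma).
\end{equation}
The right side is negative for $\gamma<\gamma^*$. For $\gamma\ge\gamma^*$ it increases strictly to $+\infty$ with $p$, because $\xi(\gamma)$ decreases and $w_K(m)$ does not increase. So $E$ decreases strictly up to a unique minimizer $p^\circ\ge\gamma^*I$ on $(0,\infty)$, and then increases strictly. With a suitable value of $w_\infty$ at the kink,
\begin{align}
p\ge p^\circ&\ \Longrightarrow\ (1-\xi)p\ge b\,w_K\,\xi,\label{eq:ge}\\
p\le p^\circ&\ \Longrightarrow\ (1-\xi)p\le b\,w_K\,\xi.\label{eq:le}
\end{align}

By Prop.~\ref{prop:gen}, the QoS constraint has the form $\gamma\ge\gamma^{\min}(K)$, where $\gamma^{\min}(K)\in[0,\infty]$ is nonincreasing in $K$. The best response is therefore
\begin{equation}\label{eq:br}
p=\min\{P_{\max},\ \max(p^\circ,\ \gamma^{\min}(K)I)\}.
\end{equation}
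In particular, $p<P_{\max}$ implies $p\ge p^\circ$ and $\gamma\ge\gamma^*$. The best response is positive. It is continuous in $I$, since $E$ is jointly continuous and strictly unimodal. Hence an NE exists, by Brouwer's theorem.

\section{Equilibrium analysis}\label{sec:eq}

\subsection{Reduction to a single queue}

For a given traffic law, put $\Lambda(K,K)=1$ and, for $K<L\le\infty$,
\begin{equation}\label{eq:Lambda}
\Lambda(K,L)=\max\Big\{1,\ \sup_{1<m<m^*,\ m\ne1/q}\frac{w_L(m)}{w_K(m)}\Big\}.
\end{equation}
Both slopes are nondecreasing. Comparing them at an intermediate point other than $1/q$ gives
\begin{equation}\label{eq:cmp}
w_L(\hat m)\le\Lambda(K,L)\,w_K(m)\quad\text{if }1<\hat m<m\le m^*,
\end{equation}
whichever value is used at the kink.

\begin{proposition}\label{prop:upper}
Consider any upgrade of any network, whose links may carry different traffic laws. Let $\lambda=\max_i\Lambda_i(K_i,L_i)$, where $\Lambda_i$ is computed for the traffic of link $i$. Then, for every link $i$,
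\[
\hat p_i\le\lambda p_i,\qquad
\hat E_i\le\lambda^{\max\{1,\xi(\hat\gamma_i)\}}E_i .
\]
In particular, $\hat E_i\le\lambda E_i$ for every link in range.
\end{proposition}

\begin{proof}
We may assume that $\lambda$ is finite.

\emph{Powers.} We use a maximal-ratio argument in the spirit of \cite{yates}. Suppose that $\mu=\max_j\hat p_j/p_j>\lambda$. Take a link that attains the maximum and drop its index. Since $\mu>1$ and the noise is positive, $\hat I<\mu I$, so $\hat\gamma>\gamma$.

As $p<\hat p\le P_{\max}$, (\ref{eq:br}) gives $p\ge p^\circ$ and $\gamma\ge\max\{\gamma^*,\gamma^{\min}(K)\}$. Then $\hat\gamma>\gamma^{\min}(L)$, and (\ref{eq:br}) gives $\hat p\le\hat p^\circ$. We also have $\hat m<m\le m^*$ and $\hat\xi<\xi\le1$. By (\ref{eq:le}), (\ref{eq:cmp}) and (\ref{eq:ge}),
\begin{align*}
(1-\hat\xi)\hat p&\le b\,w_L(\hat m)\,\hat\xi\le\lambda b\,w_K(m)\,\xi\\
&\le\lambda(1-\xi)p\le\lambda(1-\hat\xi)p .
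\end{align*}
Thus $\hat p\le\lambda p$, a contradiction.

\emph{Energies.} Now take any link. The bound on the powers gives $\hat I\le\lambda I$. Recall that $D_L\le D_K$. There are three cases.

1) If $\hat\gamma\ge\gamma$, then $\hat m\le m$, so $\hat E\le bD_K(m)+\lambda pm\le\lambda E$.

2) If $\hat\gamma<\gamma$ and $\hat p<P_{\max}$, then $\hat p\ge\hat p^\circ$. At interference $\hat I$, expression (\ref{eq:E}) is therefore larger at the power $\gamma\hat I>\hat p$, whether or not this power is allowed. Hence $\hat E\le bD_L(m)+\gamma\hat Im\le\lambda E$.

3) If $\hat\gamma<\gamma$ and $\hat p=P_{\max}$, put $r=\gamma/\hat\gamma>1$ and $s=\max\{1,\hat\xi\}$. We have $r\hat p/p=\hat I/I\le\lambda$ and $\hat p\ge p$, so $r\le\lambda$. Since $\xi\le s$ on $[\hat\gamma,\gamma]$, we have $\hat m\le r^sm$. As $D_K(m)/m$ is nonincreasing,
\[
\hat E\le r^s\,bD_K(m)+\lambda r^{s-1}pm\le\lambda^sE.\qedhere
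\]
\end{proof}

Taking $L_i=K_i$ recovers the uniqueness of the NE asserted in \cite{varma}. The losses found below are thus not a matter of equilibrium selection.

\begin{theorem}\label{th:exact}
In both traffic models, $\PoM(K,L)=\Lambda(K,L)$. In particular, with $\beta_K=1/w_K(1/q)$,
\[
\PoM(K,\infty)=\begin{cases}1&\text{if }q\le q^*,\\ \beta_K&\text{if }q>q^*.\end{cases}
\]
\end{theorem}

\begin{proof}
The upper bound is Prop.~\ref{prop:upper}. For the lower bound, take $b_i=\epsilon_i=1$, and choose $P_{\max}$ larger than all the powers in the network being constructed. Since $\gamma^*$ minimizes $\gamma/f(\gamma)$, a link that plays $p^\circ$ satisfies
\begin{equation}\label{eq:sandwich}
\gamma^*m^*I\le E\le\gamma^*m^*I+D_K(m^*),
\end{equation}
and likewise with $L$. An isolated link with $\nu\to\infty$ therefore shows that $\PoM\ge1$.

Now let $m_0\in(1,m^*)$, $m_0\neq1/q$, satisfy $w_L(m_0)>w_K(m_0)$, and define $\gamma_0>\gamma^*$ by $f(\gamma_0)=1/m_0$. Take three links with noise $\nu$, with $G_{12}=G_{21}=1/\gamma_0$ and $G_{31}=g$, and with no other cross gains. Links 1 and 2 both have SINR $\gamma<\gamma_0$ when both use the power $\nu\gamma\gamma_0/(\gamma_0-\gamma)$. By (\ref{eq:der}), they are best-responding if
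\begin{equation}\label{eq:sym}
\frac{\nu\gamma\gamma_0}{\gamma_0-\gamma}=w_K\Big(\frac1{f(\gamma)}\Big)\frac{\xi(\gamma)}{1-\xi(\gamma)} .
\end{equation}
The right side is continuous and positive near $\gamma_0$. By the intermediate value theorem, (\ref{eq:sym}) has a solution for small $\nu$ that tends to $\gamma_0$ as $\nu\to0$. The same holds with $L$, so $\hat p_1/p_1\to w_L(m_0)/w_K(m_0)$.

Link 3 disturbs no one, so its best response completes an NE. By (\ref{eq:sandwich}), $\hat E_3/E_3\to\hat p_1/p_1$ as $g\to\infty$ with $\nu$ fixed. This proves $\PoM\ge\Lambda$.

Finally, let $L=\infty$. The ratio in (\ref{eq:Lambda}) is $0$ for $m<1/q$, which covers the whole range if $q\le q^*$. For $m>1/q$ it equals $1/w_K(m)$, which is nonincreasing and tends to $\beta_K\ge1$ as $m\downarrow1/q$.
\end{proof}

\subsection{The value of the price}

\begin{theorem}\label{th:car}
For CAR, $\sup_{K<L<\infty}\PoM(K,L)=\PoM(K,\infty)$. This value is $1$ if $q\le q^*$, and otherwise it is
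\begin{equation}\label{eq:beta}
\beta_K=\frac{2(K+q)^2}{(K+1)(K+2q)}\in(1,2).
\end{equation}
In any CAR network, any upgrade multiplies each power, and the energy per packet of each link in range, by less than $2$. If every upgraded link has $q_i\le q^*$, then no power and no energy per packet increases, on any link.
\end{theorem}

\begin{proof}
By Prop.~\ref{prop:car}, $w_L/w_K<1$ for $m<1/q$. For $m>1/q$ we have $w_L/w_K\le1/w_K=w_\infty/w_K$. Hence $\Lambda(K,L)\le\Lambda(K,\infty)$. Equality holds in the limit $L\to\infty$, because $w_L\to w_\infty$ away from the kink. Formula (\ref{eq:beta}) comes from Prop.~\ref{prop:car}. Its range follows from
\begin{align*}
(K+1)(K+2q)-(K+q)^2&=K+2q-q^2>0,\\
2(K+q)^2-(K+1)(K+2q)&=(K-1)(K+2q)+2q^2>0.
\end{align*}
Theorem~\ref{th:exact} and Prop.~\ref{prop:upper} give all the claims.
\end{proof}

The constant $2$ has a simple origin. A slightly overloaded link with unlimited memory is never idle, so it gains the full benefit of any reduction in its service time. A large finite buffer at critical load passes on only about half of that benefit. The upgrade thus nearly doubles the incentive to raise the power. In an interference-limited network the powers follow the incentive, while the SINRs barely move.

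\begin{theorem}\label{th:bat}
For BAT with $q>q^*$,
\[
\PoM(K,\infty)=\left(1-\frac{\mathbb E[Z_K(Z_K-1)]}{2(\mathbb EZ_K)^2}\right)^{-1}.
\]
Fix the law of $A$ and let $K\to\infty$.
\begin{enumerate}
\item If $\mathbb EA^2<\infty$, then $\PoM(K,\infty)\to2$.
\item If $\Pr(A>k)$ is regularly varying with index $-\alpha$, where $1<\alpha<2$, then
\[
\PoM(K,\infty)\to\left(1-\frac{\Gamma(\alpha)^2}{\Gamma(2\alpha-1)}\right)^{-1}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The formula combines Theorem~\ref{th:exact} and Prop.~\ref{prop:bat}. The limits are computed in App.~\ref{app:tail}.
\end{proof}

Since $\Gamma'/\Gamma$ is increasing, the second limit increases from $2$ to $\infty$ as $\alpha$ decreases from $2$ to $1$. So no bound holds uniformly over bursty traffic.

\emph{Remark 2.} The restriction to links in range is needed. Let $f=e^{-c/\gamma}$ and $\Lambda>1$. In the three-link network above, arrange that $p_1<\hat p_1<P_{\max}$, and keep $P_{\max}$ fixed as $g\to\infty$. Link 3 then uses $P_{\max}$, and $E_3/m_3$ and $\hat E_3/\hat m_3$ stay between positive constants. But $\hat m_3/m_3=\exp[cg(\hat p_1-p_1)/P_{\max}]\to\infty$.

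\emph{Remark 3.} A sigmoidal shape of $f$, which is the only shape assumption in \cite{varma}, gives no uniform bound even for CAR. Given $0<\gamma_1<\gamma_2$, take a smooth sigmoid whose concave part includes a segment $f=f_0+a\gamma<q$ on $[\gamma_1,\gamma_2]$, with $f_0,a>0$. For an isolated link, (\ref{eq:der}) has the sign of $\nu(f-\gamma f')-bw_Kf'$. This expression is nonpositive on the convex part, nondecreasing on the concave part, and equal to $\nu f_0-baw_K$ on the segment. Choose $\nu$ so that $w_K(1/f(\gamma_1))<\nu f_0/(ba)<1$, and take $P_{\max}$ large. The optimal SINR is at most $\gamma_1$ with buffer $K$, and at least $\gamma_2$ with an unlimited buffer. The power thus grows by a factor of at least $\gamma_2/\gamma_1$. By (\ref{eq:sandwich}), a link strongly interfered by this one loses nearly the same factor.

\subsection{Networks near the interference limit}

In the proof of Theorem~\ref{th:exact}, the victim is a bystander. We now show that all links can be victims at once, on any strongly connected interference pattern.

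Let $\mathbf G^0$ be an irreducible nonnegative matrix with zero diagonal and spectral radius $1$. Let $\ul u$ and $\ul v$ be its positive left and right Perron vectors, with $\ul u^{\mathsf T}\ul v=1$. Consider the gains
\[
\mathbf G=(1-\theta)\,\mathbf G^0/\gamma^*,\qquad 0<\theta<1 .
\]
The value $\theta=0$ is the classical limit at which the common target $\gamma^*$ ceases to be feasible \cite{zander}. Put $\chi^*=1/(\gamma^*|\xi'(\gamma^*)|)$.

\begin{proposition}\label{prop:limit}
Fix the noises, constant powers, buffer sizes and traffic laws, with $q_i\neq q^*$ and $\epsilon_i=1$. For each $\theta$, let $P_{\max}$ be sufficiently large. Then no link uses $P_{\max}$ at the NE, and
\begin{equation}\label{eq:limit}
\lim_{\theta\to0}\theta E_i=m^*v_i\sum_ju_j\big[\gamma^*\nu_j+\chi^*b_j\,w_{K_j}(m^*)\big].
\end{equation}
\end{proposition}

\begin{proof}
Let $\chi(\gamma)=(1-\gamma^*/\gamma)\,\xi(\gamma)/[1-\xi(\gamma)]$. This function extends continuously to $[\gamma^*,\infty)$ with $\chi(\gamma^*)=\chi^*$. It vanishes at infinity, so it has a finite maximum $\bar\chi$. Put $d_i=p_i-\gamma^*I_i=p_i(1-\gamma^*/\gamma_i)$. Then
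\[
\ul p=\mathbf M_\theta(\gamma^*\ul\nu+\ul d),\qquad
\mathbf M_\theta=\big(\mathrm{Id}-(1-\theta)\mathbf G^0\big)^{-1}\ge0 .
\]
Since $\epsilon_i=1$, we have $p_i\le p_i^\circ$. Hence $d_i\le b_i\bar\chi$, by (\ref{eq:le}) if $\gamma_i>\gamma^*$ and trivially otherwise. This bounds $\ul p$ independently of $P_{\max}$. If $P_{\max}$ exceeds the bound, then $p_i=p_i^\circ<P_{\max}$ and $d_i\ge0$ for all $i$.

The eigenvalue $1$ of $\mathbf G^0$ is simple, so $\theta\mathbf M_\theta\to\ul v\,\ul u^{\mathsf T}$. It follows that $p_i\to\infty$, that $d_i/p_i\to0$, and thus that $\gamma_i\to\gamma^*$. For small $\theta$ no link is at a kink, and (\ref{eq:der}) vanishes. This gives $d_i=b_iw_{K_i}(m_i)\chi(\gamma_i)$, where both sides are zero if $\gamma_i=\gamma^*$. Thus $d_i\to\chi^*b_iw_{K_i}(m^*)$. Finally, $E_i=p_im_i+O(1)$.
\end{proof}

In this regime, an upgrade changes the energies of all links by one common factor.

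\begin{corollary}\label{cor:all}
In the setting of Prop.~\ref{prop:limit}, let all links carry CAR traffic of rate $q$ and have buffer size $K$.
\begin{enumerate}
\item For every $\mathbf G^0$ and every $\beta<2$, there are parameters, with equal $b_i$ and finite $L>K$, for which upgrading all links to $L$ gives $\hat E_i>\beta E_i$ for every $i$. If the $b_i$ may differ, upgrading a single link suffices.
\item If $q<q^*$, the limit (\ref{eq:limit}) is strictly decreasing in $K$. If $q>q^*$, it is strictly largest at $K=\infty$, and it is minimized at a finite size. Any minimizer satisfies
\[
K_{\mathrm{opt}}\sim\sqrt{\frac{3q^*(1-q^*)}{q-q^*}}\qquad\text{as }q\downarrow q^* .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
1) By (\ref{eq:limit}), $\lim_{\theta\to0}\hat E_i/E_i$ does not depend on $i$. If all links are upgraded, it tends to $w_L(m^*)/w_K(m^*)$ as the noises tend to zero. If only link 1 is upgraded, it tends to the same ratio as $b_1\to\infty$. For $q>q^*$, this ratio tends to $1/w_K(m^*)$ as $L\to\infty$. As $q\downarrow q^*$, the latter tends to (\ref{eq:beta}) evaluated at $q^*$, by continuity of (\ref{eq:Dcar}) below. That value tends to $2$ as $K\to\infty$.

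2) The limit (\ref{eq:limit}) is an increasing affine function of $w_K(m^*)$. If $q<q^*$, then $m^*<1/q$ and Prop.~\ref{prop:car} applies. If $q>q^*$, then $w_K(m^*)<1=w_\infty(m^*)$ for finite $K$, and $w_K(m^*)\to1$. The asymptotic formula is proved in App.~\ref{app:sqrt}.
\end{proof}

\section{Numerical results}\label{sec:num}

The numbers in this section are evaluations of the formulas above.

\subsection{Worst-case values}

Let $f=e^{-c/\gamma}$. For CAR with $q=1/2$, (\ref{eq:beta}) equals $1.125$ at $K=1$ and about $1.82$ at $K=10$, the default size in \cite{varma}. For $K=1$, its supremum over $q$ is $4/3$.

For BAT with $q>q^*$, suppose first that $\Pr(A>k)$ is geometric in $k$. Then $X$ is geometric and $Z_K$ is binomial, so $\PoM(K,\infty)=2K/(K+1)$ whatever the mean burst length. For heavy tails, the limit in Theorem~\ref{th:bat} is $4/(4-\pi)\approx4.66$ at $\alpha=1.5$, and about $20$ at $\alpha=1.2$.

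\subsection{A two-link example}

Take the high-interference channel of \cite{varma}, with direct gains $2.5$ and cross gains $2$. Let $f=e^{-1/\gamma}$, with CAR traffic of rate $1/2$ and no QoS constraint. Unlike in \cite{varma}, where $P_{\max}=b$, let $P_{\max}>4b$. As the noise vanishes, the argument of (\ref{eq:sym}) gives $\gamma=1.25$, $m=e^{0.8}$ and $p=4b\,w_K(m)$.

\begin{table}[h]
\centering
\caption{Equilibrium of the two-link example.}\label{tab}
\begin{tabular}{l|ccccc}
Buffer size $K$&1&2&4&10&$\infty$\\\hline
Power $p/b$&3.66&3.15&3.00&3.36&4.00\\
Throughput $\tau$&0.348&0.389&0.421&0.443&0.449\\
Energy per packet $E/b$&11.03&9.57&9.06&9.74&11.13
\end{tabular}
\end{table}

Table~\ref{tab} shows the result. Going from four packets to unlimited memory brings each link $7\%$ more throughput and costs it $23\%$ more energy per packet. Unlimited buffers are even less energy-efficient here than one-packet buffers.

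\section{Conclusion}

Under the elasticity assumption, the harm that extra memory can do to links in range is decided by the slopes of a single queue. For Bernoulli traffic, memory is harmless up to the arrival rate $f(\gamma^*)$ and can cost almost a factor of two beyond it. For heavy-tailed bursts, unlimited memory can cost much more. At fixed powers each transmitter prefers the largest buffer, so an operator may save energy on every link by capping buffer sizes.

Two extensions remain open. One is adaptive traffic, where the arrival rate itself responds to the buffer size. The other is a model in which idle transmitters cause no interference, so that a buffer affects the other links directly as well as through the choice of powers.

\appendices

\section{Proofs of the queueing properties}\label{app:queue}

Both traffic models rely on the following elementary fact.

\begin{lemma}\label{lem:lc}
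If $H(y)=\sum_{n=0}^dc_ny^n$ has positive coefficients with $c_n^2\ge c_{n-1}c_{n+1}$ for $0<n<d$, then $1/H$ is convex on $[0,\infty)$.
\end{lemma}

\begin{proof}
We need $2H'^2-HH''\ge0$. Put $c_n=0$ for $n>d$. After symmetrization, the coefficient of $y^{k-2}$ in this polynomial is
\[
\sum_{i+j=k}\Big[3ij-\binom k2\Big]c_ic_j .
\]
The brackets sum to zero, because $\sum_{i+j=k}ij=(k+1)k(k-1)/6$. Both the bracket and $c_ic_j$ are nonincreasing in $|i-j|$. By Chebyshev's sum inequality, the coefficient is nonnegative.
\end{proof}

\subsection{The case of CAR}

Put $y=1/\omega$ and
\[
U_K=y+\dots+y^K+qy^{K+1},\qquad V_K=y\,\frac{dU_K}{dy}.
\]
From (\ref{eq:omega}), $1-f=(1-q)/(1-q+qy)$. Also,
\[
(1-q+qy)(1+y+\dots+y^K)=1-q+U_K.
\]
So (\ref{eq:phi}) becomes $\Phi=(1-q)/(1-q+U_K)$, and
\begin{equation}\label{eq:Dcar}
D_K=\frac1q+\frac{1-q}{q\,U_K},\qquad w_K=\frac{yV_K}{U_K^2}>0 .
\end{equation}
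As $K$ grows, $U_K$ increases to $y/(1-y)$ if $y<1$, and to $\infty$ otherwise. Hence $D_K$ decreases to $\max(m,1/q)$. At $y=1$ we have $U_K=K+q$ and $V_K=(K+1)(K+2q)/2$, which gives the stated value of $w_K(1/q)$.

\emph{Convexity.} The polynomial $U_K/y$ has coefficients $1,\dots,1,q$. By Lemma~\ref{lem:lc}, $\psi=y/U_K$ is convex. It is strictly convex because it is rational and not affine. Now $w_K=\psi(y)-y\psi'(y)$. This is nonincreasing in $y$, hence nondecreasing in $m$, and it is less than $\psi(0)=1$.

\emph{Monotonicity in $K$ for $y\ge1$.} Write $U=U_K$, $V=V_K$ and $k=K+q$. We have $U_{K+1}=y(1+U)$ and $V_{K+1}=y(1+U+V)$. So $w_{K+1}<w_K$ is equivalent to
\begin{equation}\label{eq:goal}
U^2(1+U)<V\big[(y-1)(1+U)^2+1+2U\big].
\end{equation}
At $y=1$, $U=k$, and $2V=k(k+1)+q(1-q)$ lies between $k(k+1)$ and $(k+1)^2$. The ratio $V/U$ is nondecreasing in $y$, since its derivative in $\ln y$ is a variance. Thus $V\ge U(k+1)/2$ for $y\ge1$. By Lemma~\ref{lem:lc}, $1/(1+U)$ lies above its tangent at $y=1$, so
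\[
\frac1{1+U}\ge\frac1{k+1}-\frac{y-1}2 .
\]
The right side of (\ref{eq:goal}) is therefore larger than
\[
VU(1+U)\Big[y-1+\frac2{1+U}\Big]\ge\frac{2VU(1+U)}{k+1}\ge U^2(1+U).
\]
This proves Prop.~\ref{prop:car}, and Prop.~\ref{prop:gen} for CAR. $\blacksquare$

\subsection{The case of BAT}

\emph{Step 1: a formula for $D_K$.} Let $a_k=\Pr(A>k)$, so that $0<a_0\le q<1$. State $0$ can be reached from every state. The backlog therefore has a unique stationary law $\pi$, and $\pi_0>0$. For $0\le k<K$, balancing the flows between $\{0,\dots,k\}$ and its complement gives
\[
f(1-a_0)\pi_{k+1}=\pi_0a_k+\sum_{j=1}^k\pi_j\big[fa_{k+1-j}+(1-f)a_{k-j}\big].
\]
So the numbers $r_j=f\pi_j/\pi_0$, $1\le j\le K$, are the coefficients of $z,\dots,z^K$ in the solution of $r=zT+rT+(m-1)zrT$. By (\ref{eq:omega}) and (\ref{eq:pgf}), this solution is
\[
r(z)=\frac q{1-q}\,\frac{\phi(z)}{1-\omega\phi(z)} .
\]
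Let $F_n(k)=\Pr(X_1+\dots+X_n\le k)$ and
\[
H_K(\omega)=\sum_{n=1}^KF_n(K)\,\omega^{n-1}.
\]
These coefficients are positive, since $\Pr(X=1)>0$. From $D_K=1/[f(1-\pi_0)]=m+1/\sum_{j\le K}r_j$ we obtain
\begin{equation}\label{eq:Dbat}
D_K=m+\frac{1-q}{q\,H_K(\omega)},\qquad w_K=1-\frac{H_K'(\omega)}{H_K(\omega)^2}\le1 .
\end{equation}
As $K$ grows, $1/H_K$ decreases to $(1-\omega)^+$, so $D_K$ decreases to $\max(m,1/q)$. Since $F_n(K)=\Pr(Z_K\ge n)$, we have $H_K(1)=\mathbb EZ_K$ and $H_K'(1)=\mathbb E[Z_K(Z_K-1)]/2$. This proves Prop.~\ref{prop:bat}.

\emph{Step 2: $F=F_1$ is log-concave.} We use the classical exit identity for skip-free random walks (see \cite{avram}). Define $W_k=0$ for $k<0$, and
\[
\sum_{k\ge0}W_kz^k=\frac1{(1-z)(1-T(z))}=\frac1{\mathbb Ez^A-z}.
\]
The first expression gives $F(k+1)=\frac{1-q}q(W_k-1)>0$ for $k\ge0$. The second gives $W_k=\mathbb EW_{k+1-A}$ for $k\ge0$.

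Start a random walk with steps $1-A$ at $k$, and stop it when it leaves $\{0,\dots,k\}$. It exits either at $k+1$ or below $0$. By optional stopping, $W_k/W_{k+1}$ is the probability that the walk gains one unit before losing more than $k$ units. This probability is nondecreasing in $k$, so $W$ is log-concave. The same holds for $F$, because for $k\ge1$,
\[
(W_{k-1}-1)(W_{k+1}-1)\le\big(\sqrt{W_{k-1}W_{k+1}}-1\big)^2\le(W_k-1)^2 .
\]

\emph{Step 3: $F_n(K)$ is log-concave in $n$.} This is a lattice form of a shock-model result of \cite{esary}. We prove it by the summation-by-parts method of \cite{barlow}.

For distribution functions $P,Q$ on $\mathbb Z$, write $P\preceq Q$ if $P(i)Q(j)\ge P(j)Q(i)$ for all $i<j$. Put $\Delta P(j)=P(j)-P(j-1)$. Then $P\preceq Q$ implies
\begin{equation}\label{eq:rh}
P(i)\,\Delta Q(j)\ge Q(i)\,\Delta P(j)\qquad(i<j).
\end{equation}
This is trivial if $Q(i)=0$. Otherwise $P/Q$ is nonincreasing from $i$ on, so $\Delta P(j)\le\frac{P(j)}{Q(j)}\Delta Q(j)\le\frac{P(i)}{Q(i)}\Delta Q(j)$.

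We claim that $F_n\preceq F_{n+1}$ for all $n\ge0$. This is clear for $F_0=\mathbf 1_{[0,\infty)}$. Suppose that $F_{n-1}\preceq F_n$. Fix $k<l$ and put
\[
B(i,j)=F(k-i)F(l-j)-F(l-i)F(k-j).
\]
Expanding the convolutions and using the antisymmetry of $B$, we find that $F_n(k)F_{n+1}(l)-F_n(l)F_{n+1}(k)$ equals
\[
\sum_{0\le i<j}\big[\Delta F_{n-1}(i)\Delta F_n(j)-\Delta F_n(i)\Delta F_{n-1}(j)\big]B(i,j).
\]
Since $B(j,j)=0$, summation by parts in $i$ turns this into
\begin{multline*}
\sum_{0\le i<j}\big[F_{n-1}(i)\Delta F_n(j)-F_n(i)\Delta F_{n-1}(j)\big]\\
\times\big[F(l-j)\Delta F(k-i)-F(k-j)\Delta F(l-i)\big].
\end{multline*}
The first bracket is nonnegative by (\ref{eq:rh}). Step 2 gives $F(l+\cdot)\preceq F(k+\cdot)$, so the second bracket is nonnegative by (\ref{eq:rh}) at the points $-j<-i$. This proves the claim. Applying it at the points $K-X<K$ yields
\begin{align*}
F_n(K)F_{n+2}(K)&=\mathbb E\big[F_n(K)F_{n+1}(K-X)\big]\\
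&\le\mathbb E\big[F_n(K-X)F_{n+1}(K)\big]=F_{n+1}(K)^2 .
\end{align*}

\emph{Step 4: conclusion.} By Step 3 and Lemma~\ref{lem:lc}, $1/H_K$ is convex, and by (\ref{eq:Dbat}) so is $D_K$. At $\omega=0$, $w_K=1-F_2(K)/F(K)^2$. This is nonnegative, because $X_1+X_2\le K$ forces both terms to be at most $K$. If $w_K$ vanished at some $\omega>0$, it would vanish on $[0,\omega]$. Being rational, it would then vanish everywhere, which contradicts $D_K\ge m$. So $w_K>0$, and Prop.~\ref{prop:gen} holds for BAT. $\blacksquare$

\section{Proof of the limits in Theorem \ref{th:bat}}\label{app:tail}

This is the classical computation of renewal moments. We use Karamata's theorem in the following form \cite[Sec.~XIII.5]{feller}. Let $c_k\ge0$ be monotone, let $\kappa>0$, and let $\ell$ be slowly varying. Then $\sum c_kz^k\sim(1-z)^{-\kappa}\ell(\frac1{1-z})$ as $z\uparrow1$ if and only if $c_k\sim k^{\kappa-1}\ell(k)/\Gamma(\kappa)$.

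Let $\bar a_k=\sum_{j>k}\Pr(A>j)$. Then $q-T(z)=(1-z)\sum\bar a_kz^k$, and (\ref{eq:pgf}) gives
\[
1-\phi(z)=(1-z)\Big[1+\frac z{q(1-T(z))}\sum_{k\ge0}\bar a_kz^k\Big].
\]
If $\mathbb EA^2<\infty$, then $\sum\bar a_k<\infty$, and the bracket has a finite positive limit. In the heavy-tailed case, $\bar a_k$ is monotone and regularly varying with index $1-\alpha$, and Karamata's theorem applies with $\kappa=2-\alpha$. In both cases
\[
1-\phi(z)\sim(1-z)^\rho\,\ell\Big(\frac1{1-z}\Big)
\]
for a slowly varying $\ell$, with $\rho=1$ and $\rho=\alpha-1$ respectively.

The sequences $H_K(1)$ and $H_K'(1)$ are nondecreasing in $K$. Since $\sum_KF_n(K)z^K=\phi^n/(1-z)$, their generating functions are
\[
\frac{\phi}{(1-z)(1-\phi)}\quad\text{and}\quad\frac{\phi^2}{(1-z)(1-\phi)^2}.
\]
Karamata's theorem now gives
\[
H_K(1)\sim\frac{K^\rho}{\Gamma(1+\rho)\ell(K)},\qquad
H_K'(1)\sim\frac{K^{2\rho}}{\Gamma(1+2\rho)\ell(K)^2}.
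\]
By (\ref{eq:Dbat}), $w_K(1/q)\to1-\Gamma(1+\rho)^2/\Gamma(1+2\rho)$, which yields both limits. $\blacksquare$

\section{Proof of the square-root law}\label{app:sqrt}

At $m=m^*$ we have $\omega=e^\delta$, where
\[
\delta=\ln\frac{q(1-q^*)}{(1-q)q^*}\sim\frac{q-q^*}{q^*(1-q^*)}\qquad(q\downarrow q^*).
\]
Let $J_K(s)$ be the value of $\ln(2w_K)$ at $y=e^{-s}$. It is nondecreasing in $s$, and $K_{\mathrm{opt}}$ minimizes $J_K(\delta)$. By Prop.~\ref{prop:car},
\begin{equation}\label{eq:J0}
J_K(0)=\ln\Big(1+\frac{K+2q-q^2}{(K+q)^2}\Big)\ge\ln\Big(1+\frac1{K+1}\Big),
\end{equation}
and $J_K(0)\sim1/K$ uniformly in $q$. Write $U_K=\sum_jc_jy^j$. By (\ref{eq:Dcar}),
\[
J_K'(s)=-1-\frac{\sum j^2c_jy^j}{\sum jc_jy^j}+2\,\frac{\sum jc_jy^j}{\sum c_jy^j}.
\]
Let $K\to\infty$ and $Ks\to0$, with $s\ge0$. Then $y^j\to1$ uniformly for $j\le K+1$, so the two fractions are asymptotic to $2K/3$ and $K/2$. Hence $J_K'\sim K/3$ uniformly on $[0,s]$ and in $q$, and
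\begin{equation}\label{eq:J}
J_K(s)=(1+o(1))\Big(\frac1K+\frac{Ks}3\Big).
\end{equation}

Taking $K=\lceil\sqrt{3/\delta}\,\rceil$ shows that $J_{K_{\mathrm{opt}}}(\delta)\le(2+o(1))\sqrt{\delta/3}$. By (\ref{eq:J0}), it follows that $K_{\mathrm{opt}}\to\infty$.

Suppose that $K_{\mathrm{opt}}>6/\sqrt\delta$ along a sequence. Then $s=6\sqrt\delta/K_{\mathrm{opt}}$ is less than $\delta$, and (\ref{eq:J}) gives $J_{K_{\mathrm{opt}}}(\delta)\ge J_{K_{\mathrm{opt}}}(s)\ge(2+o(1))\sqrt\delta$. This contradicts the upper bound just found.

Therefore $K_{\mathrm{opt}}\delta\to0$, and (\ref{eq:J}) applies with $s=\delta$. For $x=K_{\mathrm{opt}}\sqrt{\delta/3}$ it gives $x+1/x\le2+o(1)$, so $x\to1$. $\blacksquare$

\end{document}
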